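# A SHORT PROOF OF THE UNIFORM RATE OF CONVERGENCE FOR THE GRADE ESTIMATOR OF THE RADON-NIKODYM DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a continuous distribution function and let $G$ have Radon-Nikodym derivative $h=g\circ F$ with respect to $F$, where $g$ has a bounded second derivative on $[0,1]$. Gijbels and Mielniczuk (1995) studied the grade kernel estimate of $h$ from i.i.d. samples of sizes $n$ and $m=O(n)$, which may depend on each other. Under conditions on the kernel and the bandwidth $b_m$, they proved that its uniform error away from the boundary is $O((\log m/(mb_m))^{1/2}+b_m^2)$ a.s. We give a short, self-contained proof of their theorem. The estimate is written as a linear combination of interval counts, and these are controlled by one binomial tail bound. The proof applies to every symmetric, compactly supported probability kernel of bounded variation, and to bandwidths with $b_m\to0$ and $mb_m/\log m\to\infty$. A bound for the excess risk of the associated discriminant rule follows.

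*Key words and phrases:* Binomial tail bound, density ratio, discriminant rule, grade density, kernel estimation, Radon-Nikodym derivative, strong uniform consistency.

## 1. Introduction

Consider distribution functions $F$ and $G$ on $\mathbb R$, where $F$ is continuous and $G$ has a density $h=dG/dF$ with respect to $F$. This paper concerns the uniform almost sure (a.s.) error of the estimate of $h$ introduced by Ćwik and Mielniczuk (1989). Its purpose is to give a simpler proof of the main theorem of Gijbels and Mielniczuk (1995).

Let $X$ and $Y$ have distribution functions $F$ and $G$. Since $F(X)$ is uniform on $[0,1]$, the law of $F(Y)$ is absolutely continuous.

**Definition 1.1.** The *grade density* $g$ is the Lebesgue density of $F(Y)$ on $[0,1]$.

The set $\{z>y:F(z)=F(y)\}$ is null for $F$, hence for $G$. Therefore

$$G(y)=P\{F(Y)\le F(y)\}=\int_0^{F(y)}g(v)\,dv. \tag{1.1}$$

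Thus $g\circ F$ is a version of $dG/dF$. Like Gijbels and Mielniczuk, we work with the version $h=g\circ F$.

Let $X_1,X_2,\ldots$ and $Y_1,Y_2,\ldots$ be i.i.d. sequences from $F$ and $G$, with arbitrary dependence between the two sequences. Write $F_n$ and $G_m$ for their empirical distribution functions. The grade estimate with bandwidth $b>0$ is

$$\hat h_{n,m}(x)=\frac1{mb}\sum_{i=1}^mK\Big(\frac{F_n(x)-F_n(Y_i)}{b}\Big), \tag{1.2}$$

where $K$ is a symmetric probability density vanishing outside $[-A,A]$.

Gijbels and Mielniczuk (1995, Theorem 2.1) assume that $g$ has two bounded derivatives on $[0,1]$ and that $K$ has three bounded derivatives. They take $m=m(n)\uparrow\infty$ with $m=O(n)$, and $b=b_m\to0$ with $mb_m^2/\log m\to\infty$. Their conclusion is that, for each $\varepsilon>0$,

$$\sup|\hat h_{n,m}(x)-h(x)|=O\big((\log m/(mb_m))^{1/2}+b_m^2\big)\qquad\text{a.s.}, \tag{1.3}$$

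where $x$ ranges over $\{x:(A+\varepsilon)b_m\le F_n(x)\le1-(A+\varepsilon)b_m\}$.

Their proof compares (1.2) with an auxiliary estimate in which $F$ replaces $F_n$. It expands $K$ to third order, bounds the three resulting terms, and then treats the fluctuation and the bias of the auxiliary estimate. It uses the oscillation inequality of Mason, Shorack and Wellner (1983), the Dvoretzky-Kiefer-Wolfowitz inequality and Smirnov's law of the iterated logarithm. It is the only earlier proof of (1.3) that we know of. In related work, Cao, Janssen and Veraverbeke (2000) obtained an asymptotic representation of a grade density estimate for censored data. Holzmann and Meister (2026) obtained uniform rates for a different, local polynomial, estimate of a density ratio from independent samples.

The proof below needs no auxiliary estimate, no expansion of $K$ and none of those three theorems. The estimate (1.2) is exactly a linear combination of the numbers of $Y_i$'s in certain intervals around $x$. The number of $X_i$'s in each of these intervals is known by construction. One elementary inequality converts this known number into the $F$-mass of the interval, and the same inequality converts the $G$-mass into the number of $Y_i$'s.

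The ingredients have a long history. Square-root bounds for binomial tails go back to Okamoto (1959). Lemma 2.1 is a version, for intervals, of the relative Vapnik-Chervonenkis inequalities (see Anthony and Shawe-Taylor (1993) and Portier (2026)), and we prove it directly. Chaudhuri and Dasgupta (2010) used such inequalities to control the mass of nearest neighbour balls. Reduction of a general kernel to uniform ones appears in Moore and Yackel (1977) and Jiang (2017). It is closely related to the integration by parts of Nadaraya (1965), which Gijbels and Mielniczuk apply to their auxiliary estimate. Our contribution is to apply these devices to the rank statistic (1.2) itself.

Section 2 states two lemmas and deduces the theorem. Section 3 gives an application to discriminant analysis. Both lemmas are proved in full in the Appendix.

## 2. The Main Result

For a distribution function $H$, let $H\{I\}$ be the mass that it gives to the interval $I$. Put $\delta_k=(\log k/k)^{1/2}$. All the probability in the proof is contained in the first lemma.

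**Lemma 2.1.** *Let $H_k$ be the empirical distribution function of the first $k$ terms of an i.i.d. sequence with continuous distribution function $H$. Almost surely, for all sufficiently large $k$,*

$$\big|\sqrt{H_k\{I\}}-\sqrt{H\{I\}}\big|\le4\delta_k\qquad\text{for every interval } I.$$

Since the bound holds for all intervals at once, it applies to intervals that depend on either sample. We use it for the windows

$$W_j(x)=\{y:n|F_n(y)-F_n(x)|\le j\},\qquad j=0,1,2,\ldots,$$

and for their parts on each side of $x$. From now on,

$$N=\min(n,m),\qquad \delta=\delta_N,\qquad D_n(b)=\{x:Ab\le F_n(x)\le1-Ab\}.$$

**Lemma 2.2.** *Let $g$ have a bounded second derivative on $[0,1]$. There is a constant $C_0$, depending only on $g$ and $A$, such that almost surely, for all $n,m$ with $N$ sufficiently large,*

$$\Big|G_m\{W_j(x)\}-\frac{2j+1}{n}\,h(x)\Big|\le C_0\big(\delta\sqrt b+b^3\big)$$

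*for all $b\in[\delta^2,1]$, all $x\in D_n(b)$ and all integers $0\le j\le Anb$.*

The reason is that each half of the window contains $j$ or $j+1$ of the $X_i$'s, and so has $F$-mass close to $j/n$. On the grade scale the window is therefore nearly symmetric about $F(x)$, and the linear term of $g$ nearly cancels.

**Theorem 2.1.** *Let $F$ be continuous and let $g$ have a bounded second derivative on $[0,1]$. Let $K$ be a symmetric probability density of bounded variation that vanishes outside $[-A,A]$.*

(a) *There is a constant $C$, depending only on $g$, $K$ and $A$, such that almost surely, for all $n,m$ with $N$ sufficiently large and all $b\in[\delta^2,1]$,*

$$|\hat h_{n,m}(x)-h(x)|\le C\Big(\Big(\frac{\log N}{Nb}\Big)^{1/2}+b^2\Big)\qquad\text{for all }x\in D_n(b).$$

(b) *Suppose that $m=m(n)\to\infty$ with $\limsup m/n<\infty$, and that $b=b_m\to0$ with $mb_m/\log m\to\infty$. Then, as $n\to\infty$,*

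$$\sup_{x\in D_n(b_m)}|\hat h_{n,m}(x)-h(x)|=O\big((\log m/(mb_m))^{1/2}+b_m^2\big)\qquad\text{a.s.}$$

**Proof.** (a) Let $V$ be the total variation of $K$. For integers $0\le j\le Anb$ put

$$c_j=K\Big(\frac j{nb}\Big)-K\Big(\frac{j+1}{nb}\Big).$$

Then $\sum_j|c_j|\le V$. Since $K$ is symmetric and vanishes beyond $A$, telescoping gives

$$K\Big(\frac l{nb}\Big)=\sum_jc_j\,\mathbf 1\{|l|\le j\}\qquad\text{for every integer }l. \tag{2.1}$$

Take $l=n(F_n(x)-F_n(Y_i))$ in (2.1) and average over $i$. This yields

$$\hat h_{n,m}(x)=\frac1b\sum_jc_j\,G_m\{W_j(x)\}. \tag{2.2}$$

Summing (2.1) over all integers $l$ instead yields

$$\frac1b\sum_jc_j\,\frac{2j+1}n=\frac1{nb}\sum_lK\Big(\frac l{nb}\Big). \tag{2.3}$$

The right-hand side of (2.3) is a Riemann sum of mesh $1/(nb)$ for $\int K=1$, so it differs from $1$ by at most $V/(nb)$. Inserting Lemma 2.2 into (2.2), we obtain

$$|\hat h_{n,m}(x)-h(x)|\le VC_0\Big(\frac\delta{\sqrt b}+b^2\Big)+\frac{V\sup g}{nb}.$$

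This proves (a), because $1/(nb)\le\delta^2/b\le\delta/\sqrt b$ when $N\ge3$ and $b\ge\delta^2$.

(b) Choose $c\ge1$ with $m\le cn$ for all $n$. Then $m/c\le N\le m$, so $N\to\infty$ and $\delta^2\le c\log m/m$. In particular $b_m\in[\delta^2,1]$ for large $n$, and (a) gives the claim. ∎

**Remark 2.1.**

(i) Part (b) contains Theorem 2.1 of Gijbels and Mielniczuk (1995). Their kernels have bounded variation, their condition $mb_m^2/\log m\to\infty$ implies ours, and their domain lies in $D_n(b_m)$ for every $\varepsilon>0$.

(ii) The uniform kernel is covered, with the same rate. For this kernel their Remark 2.1 (ii) gives the rate $(\log m/(mb_m))^{1/4}+b_m^2$, under the condition $mb_m^3/\log m\to\infty$.

(iii) In part (a), neither the exceptional null set nor the threshold for $N$ depends on $n$, $m$ or $b$. Hence the sample sizes may be random, and the bandwidth may be chosen from the data within $[\delta^2,1]$.

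## 3. Application

We apply Remark 2.1 (iii) to the discriminant rule considered by Gijbels and Mielniczuk. Let $(Z_i,T_i)$, $i\ge1$, be i.i.d., with labels $T_i\in\{1,2\}$ and $\pi=P\{T_1=1\}\in\,]0,1[$. Let $F$ and $G$ be the distribution functions of $Z_1$ in classes 1 and 2. The Bayes rule assigns $z$ to class 2 when $w(z)=(1-\pi)h(z)/\pi$ exceeds $1$. Denote its error probability by $L^*$.

Let $n_1$ and $n_2$ be the class sizes among the first $n$ observations. Almost surely both are positive for large $n$. The empirical rule replaces $w$ by $\hat w=(n_2/n_1)\hat h_{n_1,n_2}$, computed with a bandwidth $\hat b_n$ that may depend on these observations. Let $L_n$ be its conditional error probability on a new, independent observation.

**Corollary 3.1.** *Let $F$, $g$ and $K$ be as in Theorem 2.1. If $\hat b_n\to0$ and $n\hat b_n/\log n\to\infty$ a.s., then*

$$L_n-L^*=O\big((\log n/(n\hat b_n))^{1/2}+\hat b_n\big)\qquad\text{a.s.}$$

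**Proof.** Write $b=\hat b_n$. The successive observations in each class form an i.i.d. sequence. By (A.1) below and the Borel-Cantelli lemma, $n_1/n=\pi+O(\delta_n)$ a.s. Theorem 2.1 (a) therefore gives, almost surely, $|\hat w-w|=O(\delta_n/\sqrt b+b^2)$ uniformly on $D_{n_1}(b)$.

The complement of $D_{n_1}(b)$ consists of two half-lines, each of $F_{n_1}$-mass at most $Ab+1/n_1$. By Lemma 2.1 its $F$-mass is $O(b)$.

Let $R$ be the set on which the two rules disagree. Since $(1-\pi)\,dG=\pi w\,dF$,

$$L_n-L^*=\pi\int\big(w\mathbf 1\{\hat w\le1\}+\mathbf 1\{\hat w>1\}-\min(w,1)\big)\,dF=\pi\int_R|w-1|\,dF.$$

On $R\cap D_{n_1}(b)$ we have $|w-1|\le|\hat w-w|$. The rest of $R$ contributes $O(b)$, because $w$ is bounded. ∎

## Appendix

**Proof of Lemma 2.1.** Let $S$ be binomial with mean $\mu>0$, so that $Ez^S\le e^{\mu(z-1)}$ for $z>0$. Given $a>0$, take $z=\sqrt{a/\mu}$. Since $\log(1/z)\le1/z-1$,

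$$Ez^{S-a}\le\exp\big(\mu(z-1)+a(1/z-1)\big)=\exp\big(-(\sqrt a-\sqrt\mu)^2\big).$$

By Markov's inequality, this bounds $P\{S\ge a\}$ when $a\ge\mu$ and $P\{S\le a\}$ when $a\le\mu$. Hence

$$P\{|\sqrt S-\sqrt\mu|>t\}\le2e^{-t^2},\qquad t>0. \tag{A.1}$$

Let $k\ge2$, and cut the line into $k$ intervals, called cells, of $H$-mass $1/k$ each. Call a union of consecutive cells a block. There are at most $k^2$ nonempty blocks. For each of them apply (A.1) to the number of sample points that it contains, with $t=2\sqrt{\log k}$. Outside an event of probability at most $2k^{-2}$,

$$\big|\sqrt{H_k\{B\}}-\sqrt{H\{B\}}\big|\le2\delta_k\qquad\text{for every block }B.$$

By the Borel-Cantelli lemma, this holds almost surely for all large $k$.

Every interval $I$ satisfies $B\subset I\subset B'$ for two blocks that differ by at most two cells, where $B$ may be empty. Both $\sqrt{H\{B\}}$ and $\sqrt{H\{B'\}}$ lie within $\sqrt{2/k}\le2\delta_k$ of $\sqrt{H\{I\}}$. Since $H_k\{B\}\le H_k\{I\}\le H_k\{B'\}$, the lemma follows. ∎

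**Proof of Lemma 2.2.** Both $F$ and $G$ are continuous. Work on the event of probability one on which the $X_i$'s are distinct and the conclusion of Lemma 2.1 holds for both sequences. Take $N\ge3$ beyond the thresholds for both, and note that $\delta_n,\delta_m\le\delta$. The rest of the argument is deterministic, and all implied constants depend only on $g$ and $A$.

Put $\eta=\delta\sqrt b$, so that $1/n\le\delta^2\le\eta\le b$. For any interval $I$, let $(p,q)$ be either $(F_n\{I\},F\{I\})$ or $(G\{I\},G_m\{I\})$. Lemma 2.1 gives $|\sqrt q-\sqrt p|\le4\delta$, whence $|q-p|\le8\delta\sqrt p+16\delta^2$. Thus

$$p=O(b)\quad\text{implies}\quad q=p+O(\eta). \tag{A.2}$$

Since $F_n$ is monotone, $W=W_j(x)$ is an interval containing $x$. Split it into $W^-=\{y\in W:y\le x\}$ and $W^+=\{y\in W:y>x\}$.

Let $r=nF_n(x)$. The assumptions on $x$ and $j$ give $j\le r\le n-j$. The $i$th smallest of $X_1,\ldots,X_n$ lies in $W^-$ exactly when $r-j\le i\le r$, and in $W^+$ exactly when $r<i\le r+j$. So $W^-$ and $W^+$ each have $F_n$-mass $j/n$ or $(j+1)/n$, which is $O(b)$. By (A.2),

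$$\alpha:=F\{W^-\}=\frac jn+O(\eta),\qquad\beta:=F\{W^+\}=\frac jn+O(\eta). \tag{A.3}$$

In particular, $\alpha$ and $\beta$ are $O(b)$.

Let $u=F(x)$. At the two ends of $W$, which may be infinite, $F$ takes the values $u-\alpha$ and $u+\beta$. These numbers therefore lie in $[0,1]$. By (1.1), Taylor's formula for $g$ at $u$, and (A.3),

$$\begin{aligned}G\{W\}=\int_{u-\alpha}^{u+\beta}g(v)\,dv&=(\alpha+\beta)g(u)+\tfrac12(\beta-\alpha)(\beta+\alpha)g'(u)+O(b^3)\\&=\frac{2j+1}n\,h(x)+O(\eta+b^3).\end{aligned}$$

This is $O(b)$, so (A.2) gives $G_m\{W\}=G\{W\}+O(\eta)$, which completes the proof. ∎
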